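\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}\ }
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\Pay}{\mathrm{Payoff}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SRS}{\textsc{Sqrt-Sum}}

\title{Persuasive Calibration under General Norms:\\ Structure, Algorithms, and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the persuasive calibration problem of Feng and Tang, a principal designs a predictor for an agent who trusts it, subject to a budget on the $\ell_t$-norm expected calibration error (ECE). Their structure theorem requires $t=1$ and an event-independent utility. For $1<t<\infty$ they give an FPTAS, and ask whether an optimal predictor can be computed in polynomial time.

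We extend the structure theorem to general $t$. We also show that its under-/over-confidence pattern holds for all event-dependent utilities with decreasing differences, and can fail otherwise. We reduce the time needed for a $(1-\delta)$-approximation from polynomial in $1/\delta$ to polynomial in $\log(1/\delta)$. Finally, we answer the question on exact computation with a hardness result. For every rational $t\in(1,\infty)$, finding a predictor within total variation distance $0.49$ of an optimal one is at least as hard as the sum-of-square-roots problem, even for event-independent utilities. The optimal predictor can also have exponential algebraic degree.
\end{abstract}

\section{Introduction}

People who act on a probabilistic forecast can rarely inspect the model behind it. Calibration gives them a reason to act anyway: among the occasions on which a number is announced, the outcome occurs with roughly that frequency. When the guarantee is only approximate, a forecaster with interests of her own can decide where to put the error.

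\citet{FT} formalized this decision as \emph{persuasive calibration}. For the $\ell_1$-norm ECE and a principal whose utility does not depend on the underlying event, they showed that some optimal predictor is under-confident at low predictions, calibrated at intermediate ones, and over-confident at high ones. They conjectured that this pattern holds more widely. They also gave exact polynomial-time algorithms for $t\in\{1,\infty\}$ and an FPTAS for the other exponents, and left open whether those exponents admit an exact algorithm or a hardness result. The open range includes the widely used $\ell_2$-norm. We therefore ask:
\begin{quote}
\emph{Which features of the optimal predictor persist for other norms and other utilities? How closely can it be computed when $1<t<\infty$?}
\end{quote}

\subsection{Our Contributions and Techniques}

We work in the model of \citet{FT}, recalled in Section~\ref{sec:prelim}. The \emph{bias} of a prediction is its value minus the true expected outcome conditional on it.

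\subsection*{Result I: Structure for General Norms and Utilities (Section~\ref{sec:structure})}

Suppose that the principal's utility has decreasing differences, so that raising the prediction is worth weakly less to her when the outcome is more likely. Every event-independent utility qualifies. For every $t\in[1,\infty]$, we show that some optimal predictor has a bias that is \emph{nondecreasing} in the prediction (Theorem~\ref{thm:mis}). This implies the three-interval pattern and also orders the sizes of the errors. If $1<t<\infty$ and the budget is positive and binding, it holds for \emph{every} optimal predictor. Without decreasing differences the pattern can be reversed (Proposition~\ref{prop:sharp}). We also extend the payoff structure to every finite $t$ (Theorem~\ref{thm:pay}), and lower the number of predictions needed for $n$ events from $n+2$ to $n+1$, which is tight.

\subsection*{Result II: A High-Precision Algorithm (Section~\ref{sec:algo})}

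For arbitrary utilities, we compute a predictor that respects the budget and earns a $(1-\delta)$ fraction of the optimum in time polynomial in $\log(1/\delta)$ (Theorem~\ref{thm:algo}). The algorithm uses the convexity of the action-recommendation program and needs no grid of predictions. It also handles any number of outcomes.

\subsection*{Result III: Hardness of Computing the Optimal Predictor (Section~\ref{sec:hard})}

Our main technical result concerns the optimal predictor itself. The problem \SRS{} asks whether $\sum_j\sqrt{a_j}\le K$ for given positive integers $a_1,\dots,a_k,K$. Its membership in NP has been open since \citet{GGJ}. For every rational $t\in(1,\infty)$, we reduce \SRS{} to deciding whether the optimal predictors are under-confident $99\%$ of the time or over-confident $99\%$ of the time (Theorem~\ref{thm:hard}). Thus, unless \SRS{} is in P, the exponents $1$ and $\infty$ are the only tractable ones in $\Q\cup\{\infty\}$. Comparing the optimal payoff with a rational number is also \SRS-hard, and the optimal predictor can have algebraic degree $2^{(n-1)/2}$ (Theorem~\ref{thm:value}).

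\xhdr{Two gadgets} A \emph{radical gadget} consumes an amount of budget that is affine in $\sum_j\sqrt{a_j}$. The shadow price of the budget then exceeds $1$ exactly when the sum exceeds $K$. A \emph{switch gadget} turns any deviation of this price from $1$, however small, into a change of almost the whole predictor.

\subsection{Discussions}

\xhdr{Near-optimal payoff versus near-optimal predictor} Results II and III are compatible because distant predictors can have extremely close payoffs. The principal can efficiently secure almost all of her optimal payoff, but this need not reveal even the direction in which an optimal predictor errs.

\xhdr{Strength of the hardness} We do not prove NP-hardness, and \SRS{} may turn out to be in P. The reduction shows that an exact algorithm would settle that question, however it encodes irrational numbers. The degree bound is unconditional, but it only excludes encodings that list the coefficients of minimal polynomials.

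\subsection{Open Questions and Future Directions}

We do not know whether an oracle for \SRS{} suffices to compute an optimal predictor. The questions of \citet{FT} on deterministic predictors and on learning from samples are not addressed here.

\subsection{Additional Related Work}

\citet{GS} study a sender who pays for miscalibration, and \citet{JP} connect calibration tests with persuasion. \citet{TZFW} learn persuasive predictors from data under decision calibration, with additive guarantees.

In weak optimal transport on the line, the optimal conditional-mean map between fixed marginals is increasing and $1$-Lipschitz \citep{ACJ,BBP,GJ}. The event-independent case of our monotonicity statement can be derived from this fact, and our exchange argument adapts that of \citet{BBP}. What we add is the event-dependent case, where the two properties need opposite hypotheses. Our use of prices follows \citet{DM} and \citet{FT}. The support bound is the usual counting argument for constrained persuasion \citep{LT,DS,BTZ}.

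\citet{GHWX} solve persuasion with a convex cost in the objective by convex programming. Result II applies this idea to the action-recommendation program of \citet{FT}, with a hard budget and a multiplicative guarantee. Using \SRS{} to separate almost-solutions from points near a solution is an idea of \citet{EY}, who applied it to Nash equilibria. Degree lower bounds for optimization problems appear in \citet{Baj}. For recent work on \SRS, see \citet{EHS} and \citet{Mei}.

\section{Preliminaries}\label{sec:prelim}

\xhdr{Environment and predictors} Event $i\in[n]$ occurs with probability $\lambda_i>0$ and produces a binary outcome with mean $\theta_i\in[0,1]$. A \emph{predictor} $f$ assigns to each event a distribution over predictions $p\in[0,1]$. Let $\mu_p$ be the posterior over events given $p$, a point of the simplex $\Delta_n$. The \emph{true expected outcome} and the \emph{bias} are
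\[
\kappa(p)=\mu_p\cdot\theta,\qquad b(p)=p-\kappa(p).
\]
We call $p$ \emph{under-confident} if $b(p)<0$ and \emph{over-confident} if $b(p)>0$. For $t<\infty$, write
\[
\phi(x)=|x|^t,\qquad \Err(f)=\E[\phi(b(p))].
\]
The predictor is \emph{$(\varepsilon,\ell_t)$-calibrated} if $\Err(f)\le\varepsilon^t$. For $t=\infty$ the requirement is $|b(p)|\le\varepsilon$ almost surely. We may assume $\varepsilon\le1$. The \emph{truthful} predictor outputs $\theta_i$ on event $i$ and has zero bias.

\xhdr{Agent's problem} The agent has $m$ actions and a utility $v(a,o)$ for action $a$ and outcome $o$. Given $p$, he best responds as though the outcome had mean $p$.

\xhdr{Principal's problem} The principal has a nonnegative utility that depends on the event, the action and the outcome. Ties are broken in her favor: her \emph{indirect utility} $U_i(p)$ is her largest expected utility under event $i$ among the best responses to $p$. It is \emph{event-independent} if $U_i=U$ for all $i$. A predictor is \emph{optimal} if it maximizes $\Pay(f)=\E[U_i(p)]$ among $(\varepsilon,\ell_t)$-calibrated predictors, and $\OPT$ is its payoff. The budget \emph{binds} if $\OPT<\sum_i\lambda_i\max_pU_i(p)$. For $t<\infty$ and $\alpha\ge0$, the \emph{Lagrangian} is $\Lag_\alpha=\Pay-\alpha\,\Err$.

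Section~\ref{sec:structure} allows arbitrary upper semicontinuous $U_i:[0,1]\to[0,\infty)$. In Sections~\ref{sec:algo} and~\ref{sec:hard}, the data are rational numbers written in binary, and we count bit operations.

\section{Structural Characterization for General Norms and Utilities}\label{sec:structure}

We state the results in Section~\ref{sec:statements}, set up the tools in Section~\ref{sec:plans}, and give the proofs in Section~\ref{sec:structproofs}.

\subsection{Structural Results for Optimal $(\varepsilon,\ell_t)$-Calibrated Predictors}\label{sec:statements}

\begin{definition}[Monotone differences]
The utilities have \emph{decreasing} (resp.\ \emph{increasing}) \emph{differences} if $U_j-U_i$ is nonincreasing (resp.\ nondecreasing) whenever $\theta_j>\theta_i$.
\end{definition}

\begin{theorem}[Miscalibration structure]\label{thm:mis}
For every $t\in[1,\infty]$ and $\varepsilon\ge0$, there is an optimal predictor with at most $n+1$ predictions such that, on its support:
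\begin{enumerate}
\item[(1)] if the utilities have decreasing differences, then $b$ is nondecreasing;
\item[(2)] if the utilities have increasing differences, then $\kappa$ is nondecreasing.
\end{enumerate}
If $1<t<\infty$, $\varepsilon>0$ and the budget binds, then every optimal predictor satisfies (1) and (2) on a set of predictions of probability one.
\end{theorem}

\begin{theorem}[Payoff structure]\label{thm:pay}
Let $t\in[1,\infty)$ and $\varepsilon>0$. There are $\alpha\ge0$ and $y\in\R^n$, with $\alpha>0$ if the budget binds, such that the following hold for every optimal predictor and almost every prediction $p$ it outputs.
\begin{enumerate}
\item[(1)] For some $\beta(p)\in\alpha\,\partial\phi(b(p))$, the points $(\theta_i,\,y_i-U_i(p))$, $i\in[n]$, lie on or above a line of slope $\beta(p)$, and those with $\mu_p(i)>0$ lie on it.
\item[(2)] If the utility is event-independent, then the function
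\[
\Gamma(x)=\min_{\mu\in\Delta_n}\{\mu\cdot y+\alpha\phi(x-\mu\cdot\theta)\},\qquad x\in\R,
\]
is convex and at least $U$ on $[0,1]$. Moreover, $\Gamma(p)=U(p)$ and $\partial\Gamma(p)\subseteq\alpha\,\partial\phi(b(p))$.
\end{enumerate}
\end{theorem}

\xhdr{Comparison with the $\ell_1$ characterization} A nondecreasing bias is negative, zero and positive on three consecutive, possibly empty, intervals. For $t=1$ the function $\Gamma$ is $\alpha$-Lipschitz. It is therefore linear with slope $\alpha$ to the right of any over-confident prediction, and linear with slope $-\alpha$ to the left of any under-confident one. These are the miscalibration and payoff structures of \citet[Theorem~3.1 and Proposition~3.2]{FT}. For $t>1$, the linear tails give way to the identity $\Gamma'(p)=\alpha t\,\mathrm{sgn}(b(p))\,|b(p)|^{t-1}$. The bound $n+1$ is attained in Theorem~\ref{thm:value}.\footnote{\citet{FT} give a two-event example intended to show that $n+2$ predictions are necessary. Its optimum is not unique. Sending event~1 to its farther prediction with probability $2/3$ and to its nearer one otherwise, and event~2 always to its nearer one, gives the same payoff and ECE with three predictions.}

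\begin{example}[A counterparty]
Let the principal's utility be $r(a)-c\,v(a,o)\ge0$ with $c\ge0$, as for a bookmaker or an insurer. The slope $v(a,1)-v(a,0)$ of the agent's best responses is nondecreasing in $p$. The difference $U_j(p)-U_i(p)$ lies between the extreme values of $-c(\theta_j-\theta_i)(v(a,1)-v(a,0))$ over the best responses to $p$. Hence these utilities have decreasing differences.
\end{example}

Decreasing differences depends only on the order of the events, and is preserved by adding an event-independent term. Apart from the endpoints $0$ and $1$, no weaker condition of this kind yields the three-interval pattern.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $t<\infty$, $\theta=(0,1)$ and $\lambda=(\frac12,\frac12)$. Suppose $(U_2-U_1)(p)<(U_2-U_1)(p')$ for some $0<p<p'<1$. There are an upper semicontinuous $A\ge0$ and a positive binding budget such that, for the utilities $U_i+A$, every optimal predictor has atoms at $p$ and $p'$ with $b(p)>0>b(p')$.
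\end{proposition}

\subsection{Plans and Prices}\label{sec:plans}

A \emph{plan} is a distribution of pairs $(\mu,p)\in\Delta_n\times[0,1]$ with $\E[\mu]=\lambda$. Its payoff is $\E[\sum_i\mu(i)U_i(p)]$, and its error is computed from the bias $p-\mu\cdot\theta$. A predictor gives the plan $(\mu_p,p)$, with the same payoff and bias. Conversely, given a plan, draw $(\mu,p)$ and then $i\sim\mu$. The law of $p$ given $i$ is a predictor with the same payoff and with $b(p)=\E[p-\mu\cdot\theta\mid p]$. By Jensen's inequality, its error is no larger in any norm. We may therefore optimize over plans, on which $\Pay$ and $\Err$ are affine.

\begin{lemma}[Prices]\label{lem:prices}
Let $t<\infty$ and $\varepsilon>0$. There is $\alpha\ge0$, positive if the budget binds, such that every optimal predictor $f$ maximizes $\Lag_\alpha$ and satisfies $\alpha(\Err(f)-\varepsilon^t)=0$. There is also $y\in\R^n$ with
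\begin{equation}\label{eq:dual}
\sum_i\mu(i)\,(y_i-U_i(p))+\alpha\phi(p-\mu\cdot\theta)\ge0\qquad\text{for all }(\mu,p),
\end{equation}
and equality holds at $(\mu_p,p)$ almost surely under every optimal predictor.
\end{lemma}

\begin{proof}
Let $V(e)$ be the supremum of the payoffs of plans with error at most $e$. It is concave and nondecreasing on $[0,\infty)$, so it has a supergradient $\alpha\ge0$ at $\varepsilon^t$. Every plan then satisfies $\Pay\le\OPT+\alpha(\Err-\varepsilon^t)$. For an optimal $f$, this forces $\alpha(\Err(f)-\varepsilon^t)=0$, and so $f$ maximizes $\Lag_\alpha$. If $\alpha=0$, no plan earns more than $\OPT$, and the budget does not bind.

Let $W(\lambda')$ be the supremum of $\Lag_\alpha$ over plans with prior $\lambda'\in\Delta_n$. It is bounded and concave, and $\lambda$ is in the relative interior of $\Delta_n$. So there is $y$ with $W(\mu)\le\mu\cdot y$ for all $\mu$ and $W(\lambda)=\lambda\cdot y$. One-point plans give \eqref{eq:dual}. Under a maximizer of $\Lag_\alpha$, the left side of \eqref{eq:dual} has expectation $\lambda\cdot y-W(\lambda)=0$.
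\end{proof}

\subsection{Proofs for Theorems~\ref{thm:mis} and~\ref{thm:pay} and Proposition~\ref{prop:sharp}}\label{sec:structproofs}

\begin{proof}[Proof of Theorem~\ref{thm:pay}]
Take $\alpha,y$ from Lemma~\ref{lem:prices}, and a prediction $p$ at which equality holds. Then $\mu_p$ minimizes the left side of \eqref{eq:dual}, a convex function of $\mu$, over $\Delta_n$. Hence some subgradient at $\mu_p$ attains its smallest coordinate at every $i$ with $\mu_p(i)>0$. The subgradients are the vectors $(y_i-U_i(p)-\beta\theta_i)_i$ with $\beta\in\alpha\,\partial\phi(b(p))$. This proves (1).

The function $\Gamma$ is a partial minimum of a jointly convex function, so it is convex. By \eqref{eq:dual}, $\Gamma\ge U$ with equality at $p$. Also $\Gamma(x)\le\mu_p\cdot y+\alpha\phi(x-\kappa(p))$ for all $x$, with equality at $x=p$. So every subgradient of $\Gamma$ at $p$ is a subgradient of the right side. This proves (2).
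\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mis}]
The feasible plans form a nonempty weakly compact set, on which the payoff is upper semicontinuous. So the optimal plans form a nonempty compact set. Call an optimal plan \emph{minimal} if it minimizes the mean squared bias over this set.

The mean of a bounded random vector lies in the convex hull of its values on any set of probability one. Apply this to the vector consisting of $\mu$, the payoff, the squared bias and, if $t<\infty$, the error. It follows that some minimal plan has finite support. Take one with the fewest atoms. Its atoms have distinct predictions, since merging two atoms with the same prediction preserves the payoff and raises no error. So it is the plan of a predictor. With the atoms fixed, the feasible nonnegative weights form a polytope given by $n$ equations and at most one further inequality. Maximizing the payoff and then minimizing the squared bias is achieved at a vertex. Hence there are at most $n+1$ atoms.

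Let $p<p'$ be in the support. For (1), suppose $b(p)>b(p')$. Then $\kappa(p)<\kappa(p')$, so there are events with $\mu_p(i)>0$, $\mu_{p'}(j)>0$ and $\theta_i<\theta_j$. Move a small mass $\eta$ of event $i$ from $p$ to $p'$, and the same mass of event $j$ from $p'$ to $p$. The payoff changes by
\[
\eta\,[(U_j-U_i)(p)-(U_j-U_i)(p')]\ge0.
\]
Both predictions keep their probabilities, and their biases move toward each other with the same weighted mean. Thus no norm of the bias increases, and the mean squared bias strictly decreases. This contradicts minimality. For (2), suppose $\kappa(p)>\kappa(p')$. Then $b(p)<b(p')$, and we can choose $i,j$ as above but with $\theta_i>\theta_j$. The same exchange gives the same contradiction.

For the last claim, take any optimal predictor and any $p<p'$ to which Theorem~\ref{thm:pay}(1) applies. If $\mu_p(i)>0$ and $\mu_{p'}(j)>0$, then
\[
(U_j-U_i)(p)+\beta(p)(\theta_j-\theta_i)\ \le\ y_j-y_i\ \le\ (U_j-U_i)(p')+\beta(p')(\theta_j-\theta_i).
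\]
Here $\beta=\alpha\phi'(b)$ is strictly increasing in $b$. If (1) or (2) failed, the events chosen above would give $(\beta(p')-\beta(p))(\theta_j-\theta_i)<0$ and $(U_j-U_i)(p)\ge(U_j-U_i)(p')$. This contradicts the display.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $A$ vanish outside $\{p,p'\}$ and be large at these two points, with
\[
U_2(p)-U_2(p')<A(p')-A(p)<U_1(p)-U_1(p').
\]
Then $p$ is best for event~1 and $p'$ is best for event~2, each by a fixed positive margin over all other predictions. Let $f^\circ$ make these predictions, and set $\varepsilon^t=(1-\eta)\Err(f^\circ)$. This budget binds, since $f^\circ$ is infeasible. Mixing the plans of $f^\circ$ and the truthful predictor shows that $\OPT\ge(1-\eta)\Pay(f^\circ)$. So an optimal predictor deviates from $f^\circ$ with probability $O(\eta)$. It has $\kappa(p)=O(\eta)$ and $\kappa(p')=1-O(\eta)$, which proves the claim for small $\eta$.
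\end{proof}

\section{High-Precision Algorithm for the General Setting}\label{sec:algo}

This section also covers the following \emph{$d$-outcome model}. Each $\theta_i$ lies in $\Delta_d$. The principal announces $p\in\Delta_d$ together with a best response $a$ to $p$, which the agent takes. The error is $\E\,\|p-\E[\theta_i\mid p,a]\|_t^t$.

\begin{theorem}[High-precision algorithm]\label{thm:algo}
Given an instance $I$ with rational $t\ge1$ and a precision $\delta\in(0,1)$, one can compute a rational $(\varepsilon,\ell_t)$-calibrated predictor with payoff at least $(1-\delta)\OPT$ in time $\mathrm{poly}(|I|,t,\log(1/\delta))$, where $|I|$ is the input length. The same holds in the $d$-outcome model, with $d$ part of the input.
\end{theorem}

The bound of \citet[Theorem~4.1]{FT} is $\mathrm{poly}(n,m,1/\delta)$ and is stated without dependence on $t$. Once probabilities are written as fractions, such a dependence is unavoidable. With one event of mean $0$, $U(p)=\mathbf 1\{p=1\}$ and $\varepsilon=1/2$, a positive payoff requires a probability in $(0,2^{-t}]$.

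\subsection{A Convex Program over Cells}

We cover the prediction space by polytopes $P_c$, called \emph{cells}, with payoffs $u_{ic}$. In the $d$-outcome model, the cells are the best-response regions of the actions. In the binary model, set $d=1$ and consider the points $0$, $1$ and the kinks of the agent's optimal expected utility. The cells are these points and the closed intervals between consecutive ones, and $u_{ic}$ is the constant value of $U_i$ on the relative interior of $P_c$. There are at most $2m+1$ cells, and $U_i\ge u_{ic}$ on $P_c$.

Use variables $x_{ic}\ge0$ and $s_c\in\R^d$, and abbreviate $w_c=\sum_ix_{ic}$ and $r_c=s_c-\sum_ix_{ic}\theta_i$. Consider
\begin{equation}\label{eq:cp}
\max\ \sum_{i,c}x_{ic}u_{ic}\quad\text{s.t.}\quad \sum_cx_{ic}=\lambda_i,\quad s_c\in w_cP_c,\quad
\Phi:=\sum_c\sum_{k\in[d]}w_c\,\phi(r_{ck}/w_c)\le\varepsilon^t.
\tag{\textsc{P-Cell}}
\end{equation}
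The first two families of constraints are linear, and they imply $|r_{ck}|\le w_c$. Terms with $w_c=0$ are read as zero. The function $\Phi$ is convex, being a sum of perspectives of $\phi$.

\begin{lemma}\label{lem:cell}
The value of \eqref{eq:cp} is $\OPT$. Every feasible point yields an $(\varepsilon,\ell_t)$-calibrated predictor whose payoff is at least its objective value.
\end{lemma}

\begin{proof}
Given a feasible predictor, let $C$ be the cell whose relative interior contains $p$, or the announced action in the $d$-outcome model. Set $x_{ic}=\Pr[i,\,C=c]$ and $s_c=\E[p\,\mathbf 1\{C=c\}]$. The objective equals the payoff. Since $r_c/w_c$ is the mean bias given $C=c$, Jensen's inequality gives $\Phi\le\varepsilon^t$. Conversely, on event $i$ choose cell $c$ with probability $x_{ic}/\lambda_i$ and predict $s_c/w_c$. The payoff is at least the objective. The error is at most $\Phi$, because merging cells with equal announcements cannot raise it.
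\end{proof}

\subsection{Algorithm Description and Analysis}

We replace $\phi$ by a rational convex interpolant with exponentially many pieces, solve the resulting linear program, and mix in the truthful predictor. We use the following theorem of \citet[Theorem~6.4.9]{GLS}. If a polytope is described by rational inequalities of bit length at most $\ell$ and has a polynomial-time exact separation oracle, then a linear function can be maximized over it exactly, in time polynomial in $\ell$, the dimension and the length of the objective.

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
If $\varepsilon=0$, then \eqref{eq:cp} is a linear program with the constraints $r_c=0$. Otherwise, let $\eta$ be the largest power of $1/2$ that is at most $\delta\varepsilon^{\lceil t\rceil}/(7d)$, and let $N=\lceil t/\eta\rceil$.

\xhdr{Step 1: interpolate} For each integer $j\in[-N,N]$, let $\hat\phi(j/N)$ be the rational output of a fixed polynomial-time routine that approximates $\phi(j/N)+\eta(j/N)^2$ within $\eta/(2N^2)$. These values are computed only when needed. The quadratic term adds $2\eta/N^2$ to each second difference, and the rounding removes at most that much. So the piecewise linear interpolant $\hat\phi$ is convex. Since $\phi$ is $t$-Lipschitz on $[-1,1]$, we have $|\hat\phi-\phi|\le3\eta$ there. Define $\hat\Phi$ from $\hat\phi$ as in \eqref{eq:cp}. Then $|\hat\Phi-\Phi|\le3d\eta$.

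\xhdr{Step 2: solve} Compute a rational $B\in[\varepsilon^t+3d\eta,\ \varepsilon^t+4d\eta]$, and replace the last constraint of \eqref{eq:cp} by $\hat\Phi\le B$. To write this linearly, add variables $e_{ck}$ with $\sum e_{ck}\le B$, and require $e_{ck}\ge\sigma r_{ck}+\iota w_c$ for each affine piece $x\mapsto\sigma x+\iota$ of $\hat\phi$. To separate, first check the other constraints. Then, for each $(c,k)$, check only the piece containing $r_{ck}/w_c$, or any one piece if $w_c=0$. All coefficients have polynomial length, so we obtain an exact optimum in the stated time. Every feasible point of \eqref{eq:cp} remains feasible. Hence this optimum has objective at least $\OPT$, and it satisfies $\Phi\le\varepsilon^t+7d\eta\le(1+\delta)\varepsilon^t$.

\xhdr{Step 3: mix} Take $1-\delta$ times this point plus $\delta$ times the point of the truthful predictor. By convexity, the result has $\Phi\le(1-\delta^2)\varepsilon^t$. Since utilities are nonnegative, its objective is at least $(1-\delta)\OPT$. Lemma~\ref{lem:cell} converts it into the required predictor.
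\end{proof}

\section{Hardness for $\ell_t$-Norm ECE with $1<t<\infty$}\label{sec:hard}

Fix $t=g/h$ with integers $g>h\ge1$. In an instance of \SRS, we absorb perfect squares into $K$ and assume that $k\ge1$ non-squares remain. Then $\Sigma=\sum_j\sqrt{a_j}$ is positive and has field trace zero. So it is irrational, and $\Sigma\ne K$.

\begin{theorem}[Hardness of locating an optimal predictor]\label{thm:hard}
Fix $\zeta\in(0,1/2)$. There are rationals $\varepsilon>0$ and $p_-<p_+$, and a polynomial-time map from \SRS{} instances to event-independent instances with budget $\varepsilon$ and all means in $(p_-,p_+)$, such that:
\begin{itemize}
\item if $\Sigma>K$, every optimal predictor outputs $p_-$ with probability at least $1-\zeta$;
\item if $\Sigma<K$, every optimal predictor outputs $p_+$ with probability at least $1-\zeta$.
\end{itemize}
Consequently, for every constant $c<1/2$, it is \SRS-hard to compute a distribution within total variation distance $c$ of the prediction distribution of some optimal predictor.
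\end{theorem}

\begin{theorem}[Optimal payoff and algebraic degree]\label{thm:value}
The following hold even for event-independent, nondecreasing $U$.
\begin{enumerate}
\item[(1)] Deciding whether $\OPT$ is at least a given rational is \SRS-hard.
\item[(2)] For every $k\ge1$, there is an instance of size $\mathrm{poly}(k)$ with $n=2k+1$ events whose optimal predictor is unique and has $n+1$ predictions. Both $\OPT$ and one of its probabilities have degree $2^k$ over $\Q$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:cert} introduces the certificates used in the analysis. Sections~\ref{sec:radical} and~\ref{sec:switch} build the gadgets, and Section~\ref{sec:hardproofs} proves the theorems.

\subsection{Gadgets and Certificates}\label{sec:cert}

We subtract $1/2$ from all means and predictions, so that they lie in $[-1/2,1/2]$. A \emph{gadget} consists of events with positive masses and a finite set $Z$ of allowed predictions with utilities $u_z$. Payoff and error scale with the masses, so these need not sum to one. Call a number \emph{tame} if it is the $h$-th power of a positive rational. Tame numbers are dense in $(0,\infty)$, and $\phi$ and $\phi'$ are rational at them.

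The tangent at $\kappa$ to the strictly concave function $q\mapsto u_z-\alpha\phi(z-q)$, where $\alpha>0$, is
\[
\ell_z(q;\kappa,\alpha)=u_z-\alpha\phi(z-\kappa)+\alpha\phi'(z-\kappa)(q-\kappa).
\]
If a predictor sends masses $x_{iz}$ to $z$, with positive total, then the contribution of $z$ to $\Lag_\alpha$ satisfies
\begin{equation}\label{eq:tangent}
\sum_ix_{iz}\bigl(u_z-\alpha\phi(z-\kappa(z))\bigr)\le\sum_ix_{iz}\,\ell_z(\theta_i;\kappa,\alpha),
\end{equation}
with equality if and only if $\kappa=\kappa(z)$.

\begin{definition}[Certificate]
A \emph{certificate at $\alpha$} consists of numbers $y_i$ and $\kappa_z$ with $\ell_z(\theta_i;\kappa_z,\alpha)\le y_i$ for all pairs $(i,z)$. A pair is \emph{tight} if equality holds. A predictor \emph{conforms} if it uses only tight pairs and has $\kappa(z)=\kappa_z$ at every prediction it uses.
\end{definition}

Summing \eqref{eq:tangent} over $z$ gives the following.

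\begin{lemma}\label{lem:cert}
If some predictor conforms to a certificate at $\alpha$, then the maximum of $\Lag_\alpha$ in the gadget is $\sum_i\lambda_iy_i$, and the maximizers are exactly the conforming predictors.
\end{lemma}

We build gadgets from a convex piecewise linear function $G$. To \emph{attach} $(\kappa,b)$ is to add the prediction $z=\kappa+b$ with $u_z=G(\kappa)+\phi(b)$ and $\kappa_z=\kappa$. Then $\ell_z(\cdot\,;\kappa,1)$ is the line of slope $\phi'(b)$ through $(\kappa,G(\kappa))$. If all these lines support $G$, then $y_i=G(\theta_i)$ gives a certificate at $1$. A pair $(i,z)$ is tight exactly when the line of $z$ touches $G$ at $\theta_i$.

\begin{lemma}[From gadgets to instances]\label{lem:realize}
Suppose that $\max_i|\theta_i|<|z|<1/2$ and $u_z\ge2$ for all $z\in Z$, and that $u_z$ increases with $|z|$ on each side of $0$. Then there is an event-independent instance with $|Z|+1$ actions in which, for all $\alpha\in(0,2)$, the maximizers of $\Lag_\alpha$ are those of the gadget. If all $z$ are positive, its utility $U$ is nondecreasing.
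\end{lemma}

\begin{proof}
Let the agent's actions be the affine pieces of $p\mapsto\sum_{z\in Z}|p-z|$. The principal gets $0$ from the central piece, which contains $0$. From any other piece she gets $u_z$, where $z$ is its endpoint nearest to $0$. Then $U(z)=u_z$ on $Z$. Consider a plan and a prediction $p\notin Z$. If $p$ is in a non-central piece, moving it to that endpoint preserves the payoff and strictly reduces the error. If $p$ is in the central piece, moving it to any $z\in Z$ gains at least $2$ and costs at most $\alpha$. So a predictor not supported on $Z$ is strictly beaten by one that is.
\end{proof}

\subsection{The Radical Gadget}\label{sec:radical}

Fix rationals $\theta_*\ge0$, $y_*\ge2$ and $\xi_*\in(0,1)$, and put
\[
d_*=\xi_*^h,\qquad z_*=\theta_*+d_*,\qquad u_*=y_*+\phi(d_*).
\]
Fix a small rational $c>0$ with $\xi_*+6c\le1$. Let $\omega=c/k$ and $\sigma=\omega/(2h\max_ja_j)$. For $1\le j\le k+2$, define
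\[
q_j=\theta_*+2j\omega,\qquad \xi_j=\xi_*+2j\omega\le1,\qquad s_j=\phi'(\xi_j^h)=t\xi_j^{g-h}.
\]
For $j\in[k]$, define
\[
b_j=(\xi_j+\omega-\sigma\sqrt{a_j})^h,\qquad \bar b_j=(\xi_j+\omega+\sigma\sqrt{a_j})^h,\qquad
D_j=\frac{(t-1)(\bar b_j^{\,t}-b_j^t)}{t(\bar b_j^{\,t-1}-b_j^{t-1})},\qquad \beta_j=\phi'(b_j).
\]
The next lemma allows rational data to force the irrational bias $b_j$.

\begin{lemma}\label{lem:conj}
The numbers $D_j$ and $\beta_j(D_j-b_j)+\phi(b_j)$ are rational, and $b_j<D_j<\bar b_j<b_j+\omega$.
\end{lemma}

\begin{proof}
The numbers $b_j^t$ and $b_j^{t-1}$ are integer powers of $\xi_j+\omega-\sigma\sqrt{a_j}$. So conjugation in $\Q(\sqrt{a_j})$ exchanges them with $\bar b_j^{\,t}$ and $\bar b_j^{\,t-1}$, and it fixes $D_j$. The second number is $F(b_j)$, where $F(x)=tD_jx^{t-1}-(t-1)x^t$. The definition of $D_j$ says that $F(b_j)=F(\bar b_j)$, so this number is fixed too. Since $F'(x)=t(t-1)x^{t-2}(D_j-x)$, Rolle's theorem gives $b_j<D_j<\bar b_j$. Finally, $\bar b_j-b_j\le2h\sigma\sqrt{a_j}<\omega$.
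\end{proof}

\xhdr{Construction} Set $G(q_1)=y_*$. For $j\in[k]$, give $G$ slope $\beta_j$ on $[q_j,q_j+\omega]$ and slope $s_j+s_{j+1}-\beta_j$ on $[q_j+\omega,q_{j+1}]$. The function $x^{g-h}$ is increasing and convex for $x>0$, so $s_j<\beta_j<(s_j+s_{j+1})/2$. Therefore
\begin{equation}\label{eq:slopes}
s_j<\beta_j<s_j+s_{j+1}-\beta_j<s_{j+1},
\end{equation}
and $G$ is convex. Each $G(q_j)$ is rational, because $G(q_{j+1})-G(q_j)=\omega(s_j+s_{j+1})$.

For $j\in[k]$, create an event $A_j$ with mean $q_j$ and an event $B_j$ with mean $q_j+\omega$. Attach the \emph{anchor} $(q_j,\xi_j^h)$ and the \emph{pool} $(q_j+D_j-b_j,\,b_j)$. Give $B_j$ a rational mass $\nu_j>0$ and $A_j$ the mass $1/k-\nu_j$, where
\begin{equation}\label{eq:mass}
w_j:=\frac{\nu_j\,\omega}{D_j-b_j}<\frac1k .
\end{equation}

By Lemma~\ref{lem:conj}, all means, predictions and utilities are rational. They are computable in polynomial time, since each computation stays in a single quadratic field. Multiplying $D_j-b_j$ by its conjugate shows that it is at least $2^{-\mathrm{poly}}$, so \eqref{eq:mass} can be met with polynomially many bits. All attached biases lie in $(d_*,d_*+6hc]$ and all slopes lie in $(0,t]$. Hence the means, predictions and utilities are within $O(c)$ of $\theta_*$, $z_*$ and $u_*$, with a constant depending only on $t$. The utilities increase with the predictions.

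\begin{lemma}[Radical gadget]\label{lem:radical}
In this gadget, $\Lag_1$ has a unique maximizer. It uses all $2k$ predictions and satisfies
\[
\Err=e_0+\sum_j\nu_jQ_j\sqrt{a_j}\ \ge\ \phi(d_*),\qquad \Lag_1=v_0-\sum_j\nu_jQ_j'\sqrt{a_j}.
\]
Here $e_0,v_0,Q_j,Q'_j$ are rationals computable in polynomial time, and $Q_j,Q'_j$ are positive and do not depend on the masses.
\end{lemma}

\begin{proof}
By \eqref{eq:slopes} and $0<D_j-b_j<\omega$, all attached lines support $G$. Anchor $j$ is tight only for $A_j$, and pool $j$ is tight only for $A_j$ and $B_j$. A conforming predictor must send all of $B_j$ to pool $j$. The prescribed mean then forces the pool to have mass $w_j$, and the remaining mass $1/k-w_j>0$ of $A_j$ goes to the anchor. By Lemma~\ref{lem:cert}, this is the unique maximizer. Its biases exceed $d_*$, and
\[
\Err=\sum_j\Bigl(\frac{\xi_j^g}{k}+\nu_j\,\omega\,\frac{b_j^t-\xi_j^g}{D_j-b_j}\Bigr),\qquad
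\Lag_1=\sum_j\Bigl(\frac{G(q_j)}k+\nu_j\,\omega\,\beta_j\Bigr).
\]
The fraction $(b_j^t-\xi_j^g)/(D_j-b_j)$ is positive, and its conjugate $(\bar b_j^{\,t}-\xi_j^g)/(D_j-\bar b_j)$ is negative. So its coefficient of $\sqrt{a_j}$ is positive. The number $\beta_j$ is smaller than its conjugate $\phi'(\bar b_j)$, so its coefficient is negative.
\end{proof}

\subsection{The Switch Gadget}\label{sec:switch}

This gadget depends only on $t$ and $\zeta$. Choose tame numbers $d_1<d_2<d_3<d_4<1/4$ with $\phi(d_3)>2\phi(d_2)$, and write $\phi_r=\phi(d_r)$ and $\phi_r'=\phi'(d_r)$. Choose positive rationals $\tau<d_1/(5t)$ and $\chi\le\zeta/8$. Note that $\tau\phi_1'<\phi_1$.

\xhdr{Construction} There are four events $L,S,R,T$, with means $-\tau,\,0,\,\tau,\,3\tau$ and masses $\chi,\,1-4\chi,\,\chi,\,2\chi$. We use a new convex function $G$ with $G(0)=2$. Its slopes on $[-\tau,0]$, $[0,\tau]$, $[\tau,3\tau]$ and $[3\tau,4\tau]$ are $-\phi_1'$, $\phi_1'$, $\phi_2'$ and $(\phi_3'+\phi_4')/2$. Attach five predictions, whose lines all support $G$:
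\[
\begin{array}{c|ccccc}
\text{prediction}&z_L&z_-&z_+&z_P&z_T\\\hline
(\kappa,b)&(-\tau,-d_2)&(0,-d_1)&(0,d_1)&(2\tau,d_2)&(3\tau,d_3)\\
\text{tight events}&L&L,S&S,R&R,T&T
\end{array}
\]
We abbreviate $\ell_{z_P}$ to $\ell_P$, $u_{z_L}$ to $u_L$, and so on.

A conforming predictor has mean $0$ at $z_\pm$, so it sends neither $L$ nor $R$ there. It sends $L$ to $z_L$, sends $R$ and half of $T$ to $z_P$, and sends the rest of $T$ to $z_T$. It may split $S$ between $z_-$ and $z_+$ in any proportion. Thus all maximizers of $\Lag_1$ have the same rational error
\[
e_1=(1-4\chi)\phi_1+3\chi\phi_2+\chi\phi_3<\phi_3 .
\]
The tie between $z_-$ and $z_+$ breaks in opposite directions on the two sides of $\alpha=1$.

\begin{lemma}[Switch gadget]\label{lem:switch}
For some $\eta\in(0,1)$, this certificate extends continuously to certificates at all $\alpha\in J=[1-\eta,1+\eta]$, each with a conforming predictor. For $\alpha\in J$:
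\begin{enumerate}
\item[(1)] if $\alpha>1$, every maximizer of $\Lag_\alpha$ sends all of $S$ to $z_-$ and has error below $e_1$;
\item[(2)] if $\alpha<1$, every maximizer of $\Lag_\alpha$ sends all of $S$ to $z_+$ and has error above $e_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
All biases are bounded away from zero, so $\ell_z$ is smooth, with
\begin{equation}\label{eq:derivs}
\partial_\kappa\ell_z=\alpha\phi''(z-\kappa)(\kappa-q),\qquad
\partial_\alpha\ell_z=-\phi(z-\kappa)+\phi'(z-\kappa)(q-\kappa).
\end{equation}
In particular, $\ell_z(q;\kappa,\alpha)$ strictly increases as $\kappa$ moves away from $q$. A dot will denote the derivative in $\alpha$ at $\alpha=1$.

Keep $\kappa_L=-\tau$ and $\kappa_T=3\tau$, and set $y_L=u_L-\alpha\phi_2$ and $y_T=u_T-\alpha\phi_3$. By the implicit function theorem, the equation $\ell_P(3\tau;\kappa_P,\alpha)=y_T$ has a smooth solution $\kappa_P(\alpha)$ with $\kappa_P(1)=2\tau$. Set $y_R=\ell_P(\tau;\kappa_P,\alpha)$. Since $\ell_P$ is affine in $q$, we have $y_R+y_T=2\ell_P(2\tau;\kappa_P,\alpha)$. So \eqref{eq:derivs} gives
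\[
\dot y_R=\phi_3-2\phi_2>0 .
\]
In the same way, define $k_-(\alpha)$ and $k_+(\alpha)$, both zero at $\alpha=1$, by
\[
\ell_-(-\tau;k_-,\alpha)=y_L,\qquad \ell_+(\tau;k_+,\alpha)=y_R .
\]
Differentiating these equations gives
\[
\tau\phi''(d_1)\,\dot k_-=\phi_1-\phi_2-\tau\phi_1'<0,\qquad
\tau\phi''(d_1)\,\dot k_+=\tau\phi_1'-\phi_1-\dot y_R<0 .
\]
Hence, near $1$, both $k_-$ and $k_+$ have the sign of $1-\alpha$. Set
\[
\kappa_-=\min\{k_-,0\},\qquad \kappa_+=\max\{k_+,0\},\qquad
y_S=\max\{\ell_-(0;\kappa_-,\alpha),\ \ell_+(0;\kappa_+,\alpha)\}.
\]
Pairs that are slack at $\alpha=1$ stay slack nearby. The four tight pairs involving $z_L,z_P,z_T$ stay tight by construction. It remains to check the four tight pairs involving $z_\pm$. Note that $\ell_-(0;0,\alpha)=\ell_+(0;0,\alpha)$, because $u_-=u_+$.

If $\alpha>1$, then $\kappa_-=k_-<0$ and $k_+<\kappa_+=0$. Thus
\[
\ell_+(\tau;0,\alpha)<\ell_+(\tau;k_+,\alpha)=y_R,\qquad
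\ell_+(0;0,\alpha)<\ell_-(0;\kappa_-,\alpha)=y_S .
\]
So $z_-$ is tight for $L$ and $S$, and $z_+$ is tight for no event. If $\alpha<1$, then $\kappa_+=k_+>0$ and $k_->\kappa_-=0$. Thus
\[
\ell_-(-\tau;0,\alpha)<\ell_-(-\tau;k_-,\alpha)=y_L,\qquad
\ell_-(0;0,\alpha)<\ell_+(0;\kappa_+,\alpha)=y_S .
\]
So $z_+$ is tight for $S$ and $R$, and $z_-$ is tight for no event. In both cases we have a certificate.

To conform, send $S$ to its tight prediction, together with enough of $L$ or $R$ to reach the prescribed mean. This amount tends to $0$ as $\alpha\to1$. Send the rest of $L$ to $z_L$. Send the rest of $R$ to $z_P$, with enough of $T$ to reach $\kappa_P$. This amount tends to $\chi<2\chi$, and the rest of $T$ goes to $z_T$. Lemma~\ref{lem:cert} now gives the claims about $S$.

Finally, let $f$ maximize $\Lag_\alpha$ with $\alpha\ne1$. Let $f_1$ be the maximizer of $\Lag_1$ that sends $S$ to the opposite side. Then $\Lag_\alpha(f)>\Lag_\alpha(f_1)$ and $\Lag_1(f_1)\ge\Lag_1(f)$. Adding these gives $(\alpha-1)(e_1-\Err(f))>0$.
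\end{proof}

We reserve a place for the radical gadget by setting $\theta_*=4\tau$, $y_*=G(4\tau)$ and $d_*=d_4$. The next lemma shows that the two gadgets then interact only through the budget.

\begin{lemma}[Separation]\label{lem:glue}
After decreasing $\eta$ if necessary, there is $\rho>0$ with the following property. Take any second gadget whose means, predictions and utilities are within $\rho$ of $\theta_*$, $z_*$ and $u_*$, and scale the masses of each gadget by any positive factor. For $\alpha\in J$, the maximizers of $\Lag_\alpha$ in the union are exactly the unions of maximizers in the two gadgets.
\end{lemma}

\begin{proof}
The line of slope $\phi_4'$ through $(\theta_*,y_*)$ lies strictly below $G$ at the four switch events. The five switch lines lie strictly below $y_*=u_*-\phi(z_*-\theta_*)$ at $\theta_*$. By continuity, for small $\eta$ and $\rho$,
\begin{equation}\label{eq:slack}
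\ell_{z'}(\theta_i;q,\alpha)<y_i(\alpha),\qquad
\ell_z(q;\kappa_z(\alpha),\alpha)<u_{z'}-\alpha\phi(z'-q).
\end{equation}
Here $\alpha\in J$ and $|q-\theta_*|\le\rho$, the event $i$ and the prediction $z$ belong to the switch, and $z'$ belongs to the second gadget.

Take any predictor for the union. Apply \eqref{eq:tangent} at each switch prediction with $\kappa=\kappa_z(\alpha)$. Apply it at each $z'$ with $\kappa$ equal to the mean of the second-gadget mass sent to $z'$, or to $\theta_*$ if there is none. This bounds $\Lag_\alpha$ by a sum over pairs, which we split into three groups.
\begin{itemize}
\item By the certificate and \eqref{eq:slack}, the terms of switch events sum to at most $\sum_i\lambda_iy_i(\alpha)$, the optimum of the switch.
\item The terms of second-gadget events at second-gadget predictions sum to exactly the Lagrangian of that mass taken alone.
\item By \eqref{eq:slack}, each remaining term with positive mass is strictly less than the Lagrangian of sending that mass to some $z'$ as a separate atom of a plan.
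\end{itemize}
The last two groups are together at most the Lagrangian of a plan for the second gadget, and hence at most its optimum. So $\Lag_\alpha$ is at most the sum of the two optima, and the inequality is strict if any mass crosses between the gadgets. If no mass crosses, $\Lag_\alpha$ is additive.
\end{proof}

\subsection{Proofs for Theorems~\ref{thm:hard} and~\ref{thm:value}}\label{sec:hardproofs}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We first fix the constants, which depend only on $t$ and $\zeta$. Take $\eta$ and $\rho$ from Lemma~\ref{lem:glue}, with $\rho<\min\{\tau,\phi_4-\phi_3\}$. Take the constant $c$ of Section~\ref{sec:radical} so small that the radical gadget satisfies the hypothesis of that lemma. Fix maximizers for the switch at $1-\eta$ and at $1+\eta$. By Lemma~\ref{lem:switch}, there is $\gamma_0\in(0,\zeta/2)$ such that their errors are at least $e_1+2\gamma_0$ and at most $e_1-2\gamma_0$, respectively. Choose a tame $\varepsilon$ with
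\[
e_1<\varepsilon^t<e_1+\gamma_0(\phi_3-e_1).
\]

\xhdr{The instance} Given $a_1,\dots,a_k,K$, build the radical gadget with $\nu_j=\nu/Q_j$. Here $\nu>0$ is a rational of polynomial length, small enough for \eqref{eq:mass} and for $\nu(|K|+\sum_ja_j)\le\rho$. Put $\bar e=e_0+\nu K$. By Lemma~\ref{lem:radical}, the error of this gadget at $\alpha=1$ is $\bar e+\nu(\Sigma-K)\ge\phi_4$. Hence $\bar e\ge\phi_4-\rho>\phi_3$, and the rational number
\[
\gamma=\frac{\varepsilon^t-e_1}{\bar e-e_1}
\]
lies in $(0,\gamma_0)$. Scale the radical gadget by $\gamma$ and the switch by $1-\gamma$, and take their union. All means have absolute value below $5\tau<d_1$, and all predictions have absolute value in $[d_1,1/2)$. The utilities exceed $2$ and increase away from $0$. So Lemma~\ref{lem:realize} yields an instance, to which we give the budget $\varepsilon$.

\xhdr{Errors at three prices} We use Lemma~\ref{lem:glue} and the fact that the error per unit mass lies in $[0,1]$. Some maximizer at $1-\eta$ has error at least $e_1+2\gamma_0-\gamma>\varepsilon^t$. Some maximizer at $1+\eta$ has error at most $e_1-2\gamma_0+\gamma<\varepsilon^t$. Every maximizer at $1$ has error
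\begin{equation}\label{eq:key}
(1-\gamma)e_1+\gamma\bigl(\bar e+\nu(\Sigma-K)\bigr)=\varepsilon^t+\gamma\nu(\Sigma-K).
\end{equation}

\xhdr{The optimal price} If $f$ maximizes $\Lag_\alpha$ and $f'$ maximizes $\Lag_{\alpha'}$ with $\alpha<\alpha'$, then adding the two optimality inequalities gives $\Err(f)\ge\Err(f')$. Let $f^*$ be any optimal predictor, and let $\alpha^*$ be the price from Lemma~\ref{lem:prices}. Since $\Err(f^*)\le\varepsilon^t$, we have $\alpha^*\ge1-\eta>0$. Therefore $\Err(f^*)=\varepsilon^t$, and so $\alpha^*\le1+\eta$. Comparing with \eqref{eq:key} gives $\alpha^*>1$ if $\Sigma>K$, and $\alpha^*<1$ if $\Sigma<K$.

By Lemmas~\ref{lem:realize}, \ref{lem:switch} and~\ref{lem:glue}, $f^*$ sends all of $S$ to $z_-$ in the first case and to $z_+$ in the second. The mass of $S$ is $(1-\gamma)(1-4\chi)\ge1-\zeta$. In the original coordinates, $p_\pm=1/2\pm d_1$.

For the last claim of the theorem, take $\zeta$ so small that the allowed distance is below $1/2-\zeta$. Then the computed distribution gives $p_-$ mass above $1/2$ exactly when $\Sigma>K$.
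\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:value}]
Use only the radical gadget, with $\theta_*=0$, $y_*=2$ and $\xi_*=1/4$. Add an event $A_{k+1}$ with mean $q_{k+1}$, and attach $(q_{k+1},\xi_{k+1}^h)$ and $(q_{k+1},\xi_{k+2}^h)$. By \eqref{eq:slopes}, these two predictions are tight only for $A_{k+1}$, and no other prediction is tight for it. Set
\[
\varepsilon=(\xi_{k+1}+\omega)^h,\qquad
\gamma=\tfrac12\min\{\varepsilon^t-\xi_{k+1}^g,\ \xi_{k+2}^g-\varepsilon^t\}.
\]
Give $A_{k+1}$ mass $1-\gamma$, and scale the other masses by $\gamma$. For a small enough constant $c$, Lemma~\ref{lem:realize} yields an instance with nondecreasing $U$.

The maximizers of $\Lag_1$ differ only in the fraction $\pi$ of $A_{k+1}$ sent to the higher of its two predictions. Their error is affine in $\pi$. It is below $\varepsilon^t$ at $\pi=0$ and above $\varepsilon^t$ at $\pi=1$, so it equals $\varepsilon^t$ at a unique $\pi^*\in(0,1)$. Every feasible predictor satisfies $\Pay\le\max\Lag_1+\varepsilon^t$, with equality exactly when it maximizes $\Lag_1$ and has error $\varepsilon^t$. Hence the optimal predictor is unique and has $2k+2$ predictions. By Lemma~\ref{lem:radical},
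\[
\OPT=v_1-\gamma\sum_j\nu_jQ'_j\sqrt{a_j},\qquad
\pi^*=\pi_0-\frac{\gamma\sum_j\nu_jQ_j\sqrt{a_j}}{(1-\gamma)(\xi_{k+2}^g-\xi_{k+1}^g)},
\]
where $v_1$ and $\pi_0$ are rationals computable in polynomial time.

For (1), take $\nu_j=\nu/Q_j'$ with $\nu$ small enough for \eqref{eq:mass}. Then $\OPT\ge v_1-\gamma\nu K$ if and only if $\Sigma\le K$.

For (2), let $a_1,\dots,a_k$ be the first $k$ primes. The field $\Q(\sqrt{a_1},\dots,\sqrt{a_k})$ has degree $2^k$ \citep{Bes}. So the roots are linearly independent over $\Q$, and every choice of their signs defines an automorphism. Each root has a nonzero coefficient in both displayed numbers. Each number therefore has $2^k$ distinct conjugates.
\end{proof}

\end{document}
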